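# A Square-Root Barrier for Signature Selection Using Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations suggest that, for mean-reverting processes, Lasso regression is more consistent with the Stratonovich signature than with the Itô signature. This paper shows that the ranking is reversed at high truncation order, and that both signatures meet a square-root barrier. We consider an Ornstein–Uhlenbeck process with $d$ independent coordinates and a true model made of $q$ components drawn at random from the $p$ components of the truncated signature. For the Itô signature and $d\ge2$, the probability of sign consistency falls from one to zero at $q=\sqrt p\,e^{\Theta(\sqrt{\ln p})}$, however weak or strong the mean reversion. For the Stratonovich signature and $d\ge3$, it has already fallen to zero when $q/\sqrt p$ diverges arbitrarily slowly. Hence, for $d\ge 3$ and every fixed speed of mean reversion, there is a range of sparsity in which almost every Itô model is recovered and almost no Stratonovich model is.

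**Keywords**: Signature transform, Lasso, Sign consistency, Mean reversion, Phase transition

## 1 Introduction

**Background and Problem Statement.** The signature of a path is the collection of its iterated integrals (Chen, 1957). Its size grows exponentially with the truncation order $K$, so it is often combined with Lasso regression. Guo et al. (2025) ask when this procedure selects the right components. For the Itô signature of Brownian motion they give an explicit sufficient condition. For the Stratonovich signature, and for both signatures of the Ornstein–Uhlenbeck (OU) process, their Theorems 6 and 8 reduce the question to irrepresentable conditions on two blocks of the correlation matrix. Their Example B.4 exhibits one support on which these conditions fail.

To compare the two signatures, they simulate the *consistency rate*, the proportion of randomly drawn sparse models that Lasso recovers. They find that Itô does better near Brownian motion and that Stratonovich does better under strong mean reversion. This leaves two questions. Up to what sparsity can the conditional guarantees be made unconditional? Does the advantage of the Stratonovich signature persist as $K$ grows?

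Later work does not appear to answer either question. Horvath et al. (2026) let $K\to\infty$ for the time-augmented signature, but assume the irrepresentable condition. Bourdon et al. (2026) prove linear independence of signature components, and Chevyrev et al. (2026) orthogonalize them. The general theory of random supports of Candès and Plan (2009) requires all correlations to be $O(1/\ln p)$, which fails here.

**Main Results and Contribution.** We study the consistency rate for independent coordinates and a fixed mean-reversion speed, as $K\to\infty$.

First, we locate the transition for the Itô signature of the OU process, with matching upper and lower bounds on the order of $\ln(q/\sqrt p)$ (Theorem 1). For Brownian motion with independent coordinates, every Itô model is recovered. Any amount of mean reversion therefore lowers the critical sparsity from $p$ to $p^{1/2+o(1)}$.

Second, we show that the Stratonovich signature breaks down earlier, with or without mean reversion (Theorem 2). The resulting separation (Corollary 1) goes in the opposite direction to the low-order simulations.

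Both failures come from a birthday collision: two true predictors whose indices differ only in the length of their last run of equal letters. For Stratonovich, runs of lengths two and four suffice. For Itô, we need runs of length of order $\sqrt K$, and the rarity of such runs produces the gap.

Several tools are borrowed. Conditioning a random submatrix and then averaging over the signs follows Tropp (2008) and Candès and Plan (2009). The first formula in Lemma 4 restates Proposition B.1 of Guo et al. (2025), and also follows from the expected signature of Fawcett (2003). Chaos expansions and Malliavin derivatives of signatures are developed by Cass and Ferrucci (2022) and Abi Jaber et al. (2026). The limits behind Propositions 1 and 3 adapt the classical derivation of the arcsine law for Hermite functions from their three-term recurrence.

**Notation.** Limits are taken as $K\to\infty$ with the dimension $d$ and the speed $\kappa$ fixed. Positive constants $c,C$ do not depend on $K$ and may change from line to line. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

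**Outline.** Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Background

### 2.1 The Process and Its Signatures

Let $d\ge2$ and $\kappa\ge0$. Under $\mathbb P_\kappa$, the process $X$ solves
$$dX_t=-\kappa X_t\,dt+dW_t,\qquad X_0=0,\qquad 0\le t\le 1,$$
where $W$ is a standard Brownian motion in $\mathbb R^d$. Other horizons reduce to this one by scaling. We write $\mathbb E_\kappa$ and $\|\cdot\|_\kappa$ for the expectation and the $L^2$ norm, and drop the subscript when $\kappa=0$. By Girsanov's theorem,
$$Z:=\frac{d\mathbb P_\kappa}{d\mathbb P_0}=\bar Z e^{-|X|_*^2},\qquad \bar Z=e^{d\kappa/2},\qquad |X|_*^2=\frac\kappa2|X_1|^2+\frac{\kappa^2}2\int_0^1|X_t|^2dt. \tag{1}$$

Let $\mathcal W$ be the set of words of length at most $K$ in the letters $1,\dots,d$, and let $p=|\mathcal W|=(d^{K+1}-1)/(d-1)$. The Itô and Stratonovich signatures are defined by $I_\emptyset=S_\emptyset=1$ and
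$$I_{wi}(t)=\int_0^tI_w\,dX^i,\qquad S_{wi}(t)=\int_0^tS_w\circ dX^i .$$
We omit $t$ when $t=1$. Under $\mathbb P_0$, the variables $e_w=\sqrt{|w|!}\,I_w$ are orthonormal.

A *run* of a word is a maximal block of equal letters, and $1^n$ denotes $n$ copies of the letter $1$. If $w$ has run lengths $n_r$, put
$$V(w)=1+\frac1{|w|}\sum_r n_r^2,\qquad V(\emptyset)=1 .$$

### 2.2 Sign Consistency and the Consistency Rate

Fix one of the two signatures. Let $\psi_w$ be its component with index $w$, scaled so that $\|\psi_w\|_\kappa=1$, and let $\Delta_{ww'}=\mathbb E_\kappa[\psi_w\psi_{w'}]$. The matrix $\Delta$ is positive definite, because $Z>0$ and $S_w-I_w$ lies in the Wiener chaoses of order less than $|w|$.

We observe $N$ independent copies of $X$ and of $y=\sum_{w\in A}\beta_w\psi_w+\varepsilon$, where $\varepsilon$ is independent centered Gaussian noise. Lasso is run on all $p$ components, each scaled to unit empirical second moment. It is *sign consistent* if, for some sequence of penalties, it returns the signs of all $p$ coefficients with probability tending to one as $N\to\infty$.

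Let $s=\operatorname{sign}(\beta_A)$ and
$$\Gamma(A,s)=\max_{x\notin A}\left|\Delta_{xA}\Delta_{AA}^{-1}s\right| .$$
For fixed $K$, the sample correlation matrix converges to $\Delta$ and the empirical scale factors converge to one. The criterion of Zhao and Yu (2006, Theorems 1 and 2) then says that Lasso is sign consistent if $\Gamma<1$, and is not if $\Gamma>1$.

**Definition 1 (Consistency rate).** Draw $A$ uniformly among the $q$-element subsets of $\mathcal W$, with independent standard normal coefficients. The probability that Lasso is sign consistent for the resulting model is denoted by $R^I(q)$ for the Itô signature and by $R^S(q)$ for the Stratonovich signature.

This is the large-sample version of the experiment in Section 4.1 of Guo et al. (2025).

## 3 Theoretical Results

### 3.1 Correlation Structure at High Order

**Itô Signature of the OU Process.** Assume $\kappa>0$. The first result shows that no two components are exponentially close to collinear.

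**Proposition 1.** *There are a constant $C_0$ and a sequence $\epsilon_K\to0$ such that, for all distinct $a,x\in\mathcal W$ and all $\zeta_1^2+\zeta_2^2=1$,*
$$\|\zeta_1e_a+\zeta_2e_x\|_\kappa^2\ \ge\ \exp\left(-\min\{C_0\max(V(a),V(x)),\ \epsilon_KK\}\right).$$

The second shows that large correlations require a rare word.

**Proposition 2.** *There are constants $V_0,c$ and, for large $K$, a set $\mathcal R\subset\mathcal W$ with $|\mathcal W\setminus\mathcal R|\le pe^{-c\sqrt K}$, such that $V\le V_0$ on $\mathcal R$ and $|\Delta_{ax}|\le1/4$ for all distinct $a,x\in\mathcal R$.*

**Definition 2 (Obstruction).** A triple $(x,a,b)$ of distinct words is an *$\eta$-obstruction* if $|\Delta_{ab}|\le1-\eta$ and the two coefficients in the regression of $\psi_x$ on $\psi_a,\psi_b$ have absolute values summing to at least $1+\eta$.

The third result shows that the scale $\sqrt K$ in Proposition 2 is the relevant one.

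**Proposition 3.** *There are $h,\eta>0$ with the following property. For large $K$ and $n=\lfloor h\sqrt K\rfloor$, there is a set $U$ of at least $cpd^{-n}$ words of length $K-n-4$ such that $(u1^n,u1^{n+2},u1^{n+4})$ is an $\eta$-obstruction for every $u\in U$. The function $V$ is uniformly bounded on these triples.*

**Stratonovich Signature of Both Processes.** Here obstructions make up a positive fraction of the dictionary. Define
$$\gamma_d=\Big(1-\frac1d\Big)^2\sum_{n\ge2}d^{1-n}\ln\Big[2^{-n}\binom{2n}n\Big],\qquad \alpha_d=1-\frac{\ln2-\gamma_d}{\ln d}.$$

**Proposition 4.** *Let $d\ge3$, $\kappa\ge0$ and $\gamma<\gamma_d$. There is a set $U$ of at least $cp$ words of length $K-5$ such that, uniformly in $u\in U$,*
$$\Delta_{u21^j,\,u21^l}\longrightarrow\binom{j+l}j\Big/\sqrt{\binom{2j}j\binom{2l}l},\qquad j,l\in\{0,2,4\}.$$
*For each such $j$, the set $Q=\{u21^j:u\in U\}$ satisfies $\|\Delta_{QQ}\|_F^2\le C(2de^{-\gamma})^K$.*

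For $(x,a,b)=(u2,\,u211,\,u21111)$, the difference of the two regression coefficients is
$$\frac{\Delta_{xa}-\Delta_{xb}}{1-\Delta_{ab}}\longrightarrow\frac{1/\sqrt6-1/\sqrt{70}}{1-15/\sqrt{420}}=1.077\ldots \tag{2}$$
These triples are therefore $0.05$-obstructions for large $K$. The limit does not depend on $\kappa$.

### 3.2 Consistency Rates

**Theorem 1.** *Let $d\ge2$ and $\kappa>0$. There are constants $0<c<C$ such that*

(a) *$R^I(q)\to1$ if $q\le\sqrt p\,e^{c\sqrt K}$;*

(b) *$R^I(q)\to0$ if $\sqrt p\,e^{C\sqrt K}\le q\le p\,e^{-C\sqrt K}$.*

Part (a) makes no assumption on the correlation matrix. Part (b) shows that no better analysis, choice of penalty or amount of data can improve it beyond the constant $c$.

**Theorem 2.** *Let $d\ge3$. Then $\alpha_d>1/2$, and*

(a) *for every $\kappa\ge0$, $R^S(q)\to0$ if $q/\sqrt p\to\infty$ and $q\le p^{\alpha}$ for some fixed $\alpha<\alpha_d$;*

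(b) *for $\kappa=0$, $R^S(q)\to1$ if $q=o\big((d/(2\sqrt{d-1}))^K\big)$.*

As $d$ grows, $\alpha_d\to1$, while part (b) covers $q\le p^{1/2-\ln2/\ln d}$. For Brownian motion, the exponent $1/2$ in part (a) is thus sharp in the limit of large dimension.

The two theorems give the following separation. For $\kappa=0$ we use that the Itô correlation matrix is the identity.

**Corollary 1.** *Let $d\ge3$ and $\kappa\ge0$. There is $c>0$ such that, if $q/\sqrt p\to\infty$ and $q\le\sqrt p\,e^{c\sqrt K}$, then*
$$R^I(q)\to1\qquad\text{and}\qquad R^S(q)\to0 .$$
*In particular, this holds for $q=\lceil K\sqrt p\rceil$, whatever the value of $\kappa$.*

## 4 Conclusion

Under mean reversion, consistency of Lasso for typical Itô models breaks down at $q=p^{1/2+o(1)}$. For $d\ge3$, consistency for typical Stratonovich models breaks down sooner. No speed of mean reversion is therefore large enough to make the Stratonovich signature the more consistent choice at all orders and sparsities.

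The results are asymptotic in $K$, and we give no numerical bound on the order at which the reversal begins. They do not contradict the simulations of Guo et al. (2025), which use $d=2$, $K=4$, $N=100$ and correlated coordinates.

Several cases remain open. These are the Stratonovich signature for $d=2$, its exact threshold for fixed $d$, sparsities above the ranges in Theorems 1(b) and 2(a), and the regime in which $\kappa$ grows with $K$.

## Appendix A Lemmas and Proofs

### A.1 Lemmas

We use standard facts about Wiener chaos (Janson, 1997). Fix a letter $i$ and an interval $J\subset[0,1]$, and let $X^i(J)$ be the increment of $X^i$ over $J$. Let $D$ be the derivative in the Cameron–Martin direction $\mathbf 1_J$ of coordinate $i$, and let $D^*$ be its adjoint. They lower and raise the chaos order by one, and
$$X^i(J)f=Df+D^*f,\qquad DD^*=D^*D+|J|. \tag{3}$$
If $f$ lies in the chaoses of order at most $k$, then
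$$\|X^i(J)f\|\le2\sqrt{k+1}\,\|f\|. \tag{4}$$

Let $e_v[\phi]$ denote $e_v$ with a deterministic integrand $\phi(t_1,\dots,t_{|v|})$ inserted. These variables are orthogonal for distinct words $v$. The squared norm of $e_v[\phi]$ is the mean of $\phi^2$ at uniform order statistics.

Let $w$ have length $k\ge1$. Write $w\pm r$ for $w$ with its run $r$ lengthened or shortened by one letter. Let $t_1<\dots<t_{k-1}$ be uniform order statistics, with $t_0=0$ and $t_k=1$. If run $r$ occupies positions $j+1,\dots,j+n_r$, put $T_r=[t_j,t_{j+n_r}]$. These intervals tile $[0,1]$, and the beta distribution gives $\mathbb E|T_r|^b\le b!\,(n_r/k)^b$.

**Lemma 1.** *With the sum taken over the runs of the letter $i$,*
$$De_w=\sqrt k\sum_re_{w-r}\big[\,|T_r\cap J|\,\big]. \tag{5}$$
*The terms are orthogonal. Those with $n_r\le M$ contribute at most $\sqrt6M|J|^{1/2}$ to $\|De_w\|^2$. For every $M\ge0$,*
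$$\|X^i(J)e_w\|^2\le|J|+5M|J|^{1/2}+\frac4k\sum_{n_r>M}n_r^2 . \tag{6}$$
*Moreover, $\|X^i_te_w\|^2\le4V(w)$ and $\|(X_t^i)^2e_w\|\le CV(w)$.*

*Proof.* The derivative replaces one differential $dX^i$ by $\mathbf 1_J\,dt$. Summing over the positions within each run gives (5). The words $w-r$ are distinct because the letters other than $i$ are untouched. By Cauchy–Schwarz,
$$\sum_{n_r\le M}\mathbb E|T_r\cap J|^2\le|J|^{1/2}\Big(\sum_{n_r\le M}\mathbb E|T_r|^3\Big)^{1/2}\le\frac{\sqrt6M|J|^{1/2}}k .$$
By (3), $\|X^i(J)e_w\|^2=2\|De_w\|^2+|J|$. This gives (6), and $M=0$ gives the bound $4V(w)$.

The relations (3) also give $\|X^i(J)^2f\|\le C(\|D^2f\|+\|Df\|+\|f\|)$. The vector $D^2e_w$ is an orthogonal sum over unordered pairs of runs $r,r'$, possibly equal. Each integrand is at most $2k|T||T'|$, where $T$ and $T'$ consist of at most $n_r$ and $n_{r'}$ spacings of $k-2$ uniform points. Hence $\|D^2e_w\|^2\le Ck^{-2}\sum_{r,r'}n_r^2n_{r'}^2\le CV(w)^2$. ∎

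Assign to the letters of $w$, in order, the order statistics of $|w|$ uniform times. The *window* of $w$ in $J$ is the substring whose times fall in $J$. Let $\pi_w$ be its law.

**Lemma 2.** *If $\Phi$ is a bounded function of the increments of $X$ outside $J$, then*
$$|\mathbb E[\Phi e_ae_x]|\le\|\Phi\|_\infty\sum_v\sqrt{\pi_a(v)\pi_x(v)} .$$
*In particular, the left side is $o(\|\Phi\|_\infty)$ if some set of strings has $\pi_a$-probability $1-o(1)$ and $\pi_x$-probability zero.*

*Proof.* Let $J=[s,t]$, and let $e_v^J$ be the normalized iterated integral over $J$. Chen's identity reads
$$e_w=\sum_{w=w'vw''}\sqrt{b(w',v,w'')}\;e_{w'}^{[0,s]}\,e_v^J\,e_{w''}^{[t,1]}, \tag{7}$$
where $b$ is the multinomial probability that the three intervals receive $|w'|$, $|v|$ and $|w''|$ of the times. Thus $e_w=\sum_vf_{w,v}e_v^J$, where $f_{w,v}$ depends on the increments outside $J$ and $\|f_{w,v}\|^2=\pi_w(v)$. By independence, $\mathbb E[\Phi e_ae_x]=\sum_v\mathbb E[\Phi f_{a,v}f_{x,v}]$. Apply Cauchy–Schwarz. ∎

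**Lemma 3.** *Let $w$ be uniform in $\mathcal W$.*

(a) *For each $\eta>0$ there are $M,c$ such that $\mathbb P(\sum_{n_r>M}n_r^2>\eta K)\le e^{-c\sqrt K}$ for large $K$.*

(b) *For each constant $B$ and each sequence $\epsilon_K\to0$, the mean of $\exp\min\{BV(w),\epsilon_KK\}$ is bounded.*

*Proof.* The run lengths are dominated by $K$ independent copies $G_r$ of a variable $G$ with $\mathbb P(G>n)=d^{-n}$. Note that $\mathbb E[G^2e^{G/4}]<\infty$.

(a) Choose $M$ with $\mathbb E[G^2e^{G/4};G>M]\le\eta/2$, and put $z=1/(4\sqrt K)$. Since $e^y\le1+ye^y$,
$$\mathbb E\exp\big(zG^2\mathbf 1\{M<G\le\sqrt K\}\big)\le1+z\eta/2 .$$
The probability in question is therefore at most $Kd^{1-\sqrt K}+e^{-\eta\sqrt K/8}$.

(b) Words shorter than $K/2$ contribute at most $Cd^{-K/2}e^{\epsilon_KK}$. For the others, the exponent is at most $B+\sum_r\phi(G_r)$, where $\phi(n)=\min\{2Bn^2/K,\epsilon_KK\}$. For large $K$ we have $\phi(n)\le n\sqrt{2B\epsilon_K}\le n/4$. Hence $\mathbb Ee^{\phi(G)}\le1+(2B/K)\mathbb E[G^2e^{G/4}]$, and the claim follows. ∎

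An *alignment* of $w$ and $w'$ is a lattice path from $(0,0)$ to $(|w|,|w'|)$ that reads both words from left to right. It has two kinds of steps:

- A *match* $(1,1)$ reads one letter from each word and has weight $1$.
- A *contraction*, $(2,0)$ or $(0,2)$, reads two letters from one word and has weight $1/2$.

A step is allowed only if the two letters it reads agree. Let $\mathcal N(w,w')$ be the sum over alignments of the product of the step weights. Concatenating alignments shows that
$$\mathcal N(vw,vw)\ge\mathcal N(v,v)\,\mathcal N(w,w),\qquad \mathcal N(w,w)\ge1. \tag{8}$$

**Lemma 4.** (a) *If $|w|+|w'|=2k$, then $\mathbb E[S_wS_{w'}]=\mathcal N(w,w')/k!$. If $|w|+|w'|$ is odd, the expectation is zero.*

(b) *If $d\ge3$, the average of $\sup_t\mathbb E[S_w^2|X_t|^2]/\mathbb E[S_w^2]$ over the words of length $k$ is bounded in $k$.*

*Proof.* (a) We have $dS_{wi}=S_w\,dX^i+\frac12S_v\,dt$ if $w=vi$, and $dS_{wi}=S_w\,dX^i$ otherwise. By Itô's formula, the derivative of $\mathbb E[S_w(t)S_{w'}(t)]$ is a weighted sum of the same expectations for shorter words, with one term for each allowed last step. Iterate, noting that every alignment has $k$ steps.

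(b) Add the drift $z\mathbf 1_{[0,t]}$ to $X^i$. The recursion gains *single* steps $(1,0)$ and $(0,1)$, which read a letter $i$ with weight $z\mathbf 1_{[0,t]}$. Let $\mathcal N_2(w)$ be the total weight of alignments of $w$ with itself that have exactly two single steps, now of weight one and reading any letter. Comparing coefficients of $z^2$ in the Cameron–Martin formula gives
$$\tfrac12\,\mathbb E\big[S_w^2((X^i_t)^2-t)\big]\le\mathcal N_2(w)/(k+1)! .$$
It suffices to show that $\mathcal N_2(w)/\mathcal N(w,w)$ has mean $O(k)$.

Between the two single steps, the difference of the two coordinates is odd. Both steps therefore lie in one excursion from the diagonal. Let $\mathcal E(v)$ be the total weight of such excursions that read the substring $v$. By (8), $\mathcal N_2(w)/\mathcal N(w,w)\le\sum_v\mathcal E(v)$, where $v$ runs over all intervals of positions of $w$.

Fix the shape of an excursion over $\ell$ positions, with $m$ matches and $j$ contractions, so that $m+j=\ell-1$. Each of these steps requires the letters at two distinct positions to agree. The requirements form a multigraph of maximum degree two. If it has $g$ cycles, uniform letters satisfy them with probability $d^{-m-j+g}$.

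A cycle reads each of its positions once in each copy of $w$, so it has equally many contractions of the two types. It has at least one of each. Otherwise its matches would form an increasing bijection of a finite set without a fixed point. Hence $g\le j/2$. Summing over shapes, the mean of $\mathcal E(v)$ is at most
$$4\binom{\ell+1}2\big(d^{-1}+d^{-1/2}\big)^{\ell-1}.$$
This is summable in $\ell$ for $d\ge3$, and there are at most $k$ intervals of each length. ∎

The last lemma turns local obstructions into failure. For a set $Q$ of words, let
$$\Lambda_q(Q)=\sup_{\dim E\le q}\frac1{|Q|}\sum_{w\in Q}\|P_E\psi_w\|_\kappa^2,$$
where $P_E$ is the orthogonal projection on a subspace $E$ of $L^2(\mathbb P_\kappa)$. Since $|Q|\Lambda_q(Q)$ is the sum of the $q$ largest eigenvalues of $\Delta_{QQ}$,
$$|Q|\,\Lambda_q(Q)\le\min\{q\|\Delta_{QQ}\|_2,\ \sqrt q\,\|\Delta_{QQ}\|_F\}. \tag{9}$$

**Lemma 5.** *Let $(x_u,a_u,b_u)_{u\in U}$ be pairwise disjoint $\eta$-obstructions, with $\eta$ fixed. Let $\Lambda$ be the largest value of $\Lambda_q$ on the three sets $\{x_u\}$, $\{a_u\}$ and $\{b_u\}$. If $q=o(p)$, $|U|q^2/p^2\to\infty$ and $\Lambda\to0$, then $\mathbb P(\Gamma(A,s)>1)\to1$.*

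*Proof.* Call $u$ a *hit* if $a_u,b_u\in A$ and $x_u\notin A$. A given $u$ is a hit with probability $(1+o(1))(q/p)^2$, and two given ones are hits with probability $(1+o(1))(q/p)^4$. By Chebyshev's inequality, the number of hits is $(1+o(1))\mu$ in probability, where $\mu=|U|q^2/p^2$.

For a hit $u$, let $E_u$ be the span of the $\psi_w$ with $w\in A\setminus\{a_u,b_u\}$. Given that $u$ is a hit, this index set is a uniform $(q-2)$-subset of $\mathcal W$ conditioned to avoid the triple. That event has probability $1-o(1)$. Hence the sum, over all hits, of the squared projections of $\psi_{x_u},\psi_{a_u},\psi_{b_u}$ on $E_u$ has mean $O(\Lambda\mu)$. By Markov's inequality, for each fixed $n$ there are with probability $1-o(1)$ at least $n$ hits for which all three projections have norm at most $\Lambda^{1/4}$. Fix such an $A$ and $n$ such hits.

Regress any $\psi_x$ on the predictors in $A$. The coefficients of $a_u,b_u$ equal those in the regression of $\psi_x$ on $(1-P_{E_u})\psi_{a_u}$ and $(1-P_{E_u})\psi_{b_u}$. They are therefore within $o(1)$ of the coefficients in the regression on $\psi_{a_u},\psi_{b_u}$ alone. If $x=x_{u'}$ for another chosen hit $u'$, they are $o(1)$, because $\psi_{a_u},\psi_{b_u}\in E_{u'}$.

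Condition on all signs except those of the $n$ pairs. Then
$$\Delta_{x_uA}\Delta_{AA}^{-1}s=r_u+c_us_{a_u}+c'_us_{b_u}+o(1),\qquad|c_u|+|c_u'|\ge1+\eta,$$
with $r_u$ fixed. At least one of the four values of $(s_{a_u},s_{b_u})$ makes the modulus exceed one. The pairs are independent, so $\mathbb P(\Gamma\le1)\le(3/4)^n+o(1)$. Let $n\to\infty$. ∎

### A.2 Proofs

*Proof of Proposition 1.* Let $f=\zeta_1e_a+\zeta_2e_x$, so that $f^2d\mathbb P_0$ is a probability measure. By (1), Jensen's inequality and Lemma 1,
$$\|f\|_\kappa^2\ge\exp\big(-\mathbb E[f^2|X|_*^2]\big)\ge\exp\big(-C_0\max(V(a),V(x))\big).$$
It remains to prove the uniform bound $e^{-o(K)}$. It suffices to show that every sequence $(a,x,\zeta_1,\zeta_2)$ with $K\to\infty$ has a subsequence along which $\|f\|_\kappa^2\ge e^{-o(K)}$. Put $Y=X/\sqrt K$.

*Step 1: a recurrence.* Let $|w|=k\le2K$. Let $J_r$ be the interval $T_r$ with each $t_j$ replaced by $j/k$. Put $c_r^{i,t}(w)=\sqrt{k/K}\,|J_r\cap[0,t]|$ if run $r$ has the letter $i$, and zero otherwise. We claim that, in $L^2(\mathbb P_0)$ and uniformly in $w,i,t$,
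$$Y_t^ie_w=\sum_rc_r^{i,t}(w)\,(e_{w-r}+e_{w+r})+o(1). \tag{10}$$
By (5), $K^{-1/2}De_w$ differs from $\sum_rc_re_{w-r}$ by a vector of squared norm at most $4(k/K)\,\mathbb E\max_j|t_j-j/k|=O(K^{-1/2})$. Applying this to $w+r$ gives
$$K^{-1/2}\langle D^*e_w,e_{w+r}\rangle=K^{-1/2}\langle e_w,De_{w+r}\rangle=c_r+o(1),$$
uniformly in $r$. By (3), $K^{-1}\|D^*e_w\|^2=\sum_rc_r^2+o(1)$. Since $\sum_rc_r\le\sqrt2$, expanding the square shows that $K^{-1/2}D^*e_w=\sum_rc_re_{w+r}+o(1)$. This proves (10).

*Step 2: the limit for one word.* Number the runs of $a$ by decreasing length, padding with empty runs. Pass to a subsequence along which $\zeta_1$, $\zeta_2$, $|a|/K$, and the letter and interval of each run converge. Then $c_r^{i,t}(a)\to\bar c_r^{i,t}$, with $\sum_r\sup_{i,t}\bar c_r^{i,t}\le1$.

Call $r$ *macroscopic* if $\bar c_r\not\equiv0$. Such runs have lengths tending to infinity. Since $c_r\le1/r$, the largest coefficient among the other runs tends to zero, so together they contribute $o(1)$ to (10).

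Let $\mathbf j$ be a finitely supported integer vector indexed by the macroscopic runs, and let $a+\mathbf j$ be $a$ with its run lengths changed by $\mathbf j$. This word has the same limiting coefficients as $a$. Let $\theta_r$ be independent uniform angles, and put
$$y_t^i(\theta)=2\sum_r\bar c_r^{i,t}\cos\theta_r .$$
In the limit, (10) says that $Y_t^i$ acts on the vectors $e_{a+\mathbf j}$ as multiplication by $y_t^i$ acts on the characters $e^{\mathrm i\mathbf j\cdot\theta}$.

By (4), multiplication by $Y^i_t$ is uniformly bounded on the chaoses of order at most $2K$. We may therefore iterate (10) a fixed number of times, truncating the sum over $r$ each time. For every monomial $P$ in the variables $Y^i_t$, the vector $P(Y)e_a$ is thus approximated arbitrarily well by a fixed finite combination of the $e_{a+\mathbf j}$, and
$$\langle P(Y)e_a,e_{a+\mathbf j}\rangle\to\mathbb E[P(y)\cos(\mathbf j\cdot\theta)].$$
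Make the same construction for $x$.

*Step 3: the limit for two words.* Along a further subsequence, one of two cases holds.

- We have $x=a+\mathbf j$ for a fixed $\mathbf j\ne0$. The moments of $Y$ under $f^2d\mathbb P_0$ converge to those of $y(\theta)$ under the density $1+2\zeta_1\zeta_2\cos(\mathbf j\cdot\theta)$, which is positive almost everywhere.
- For each fixed $\mathbf j$, eventually $x\ne a+\mathbf j$. The cross terms vanish in the limit, and the moments converge to those of a mixture of the laws of $y$ for $a$ and for $x$.

By dominated convergence, the moments of $|Y|_*^2$ converge to those of the bounded variable $|y|_*^2$. Hence the laws converge. In both cases the limit gives positive mass to every neighborhood of zero, since it suffices to make finitely many $\cos\theta_r$ small. As $Z=\bar Ze^{-K|Y|_*^2}$, for every $\epsilon>0$ we eventually have $\|f\|_\kappa^2\ge c_\epsilon e^{-\epsilon K}$. ∎

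*Proof of Proposition 2.* Let $L=\lceil\sqrt K\rceil$. Let $\mathcal R$ consist of the words $w$ such that

1. $|w|\ge K-L$;
2. no string of length $L$ occurs at two positions of $w$;
3. $V(w)\le V_0$;
4. $\sum_{n_r>M}n_r^2\le\eta K$.

The first two conditions exclude a fraction $O(K^2d^{-L})$ of $\mathcal W$. Lemma 3(a) with $\eta=1$ gives a constant $V_0$ for which the third excludes a further fraction at most $e^{-c\sqrt K}$. With $V_0$ fixed, we choose $\eta$ below and take $M$ from Lemma 3(a). By Proposition 1, it suffices to prove $|\mathbb E[Ze_ae_x]|\le e^{-C_0V_0}/4$ for distinct $a,x\in\mathcal R$.

Assume $|a|\ge|x|$, and let $\ell$ be the length of the longest common prefix. Put $J=[\ell/K-\epsilon,\ell/K+\epsilon]\cap[0,1]$. Position $j$ of $a$ receives the time $j/K+o(1)$ in probability, uniformly in $j$.

If $\ell<L$, then $J$ starts at zero. With probability $1-o(1)$ the window of $a$ begins with $a_1\cdots a_{\ell+1}$, and the window of $x$ never does.

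If $\ell\ge L$, let $z$ be the last $L$ letters of the common prefix. With probability $1-o(1)$ the window of $a$ contains $za_{\ell+1}$. By condition 2, this string does not occur in $x$.

Let $X^J_t=X(J\cap[0,t])$ and $Z_J=\bar Z\exp(-|X-X^J|_*^2)$. In both cases Lemma 2 gives $\mathbb E[Z_Je_ae_x]=o(1)$. Since $y\mapsto e^{-y^2}$ is 1-Lipschitz, $|Z-Z_J|\le\bar Z|X^J|_*$. By Cauchy–Schwarz and (6),
$$|\mathbb E[Ze_ae_x]|\le C(\epsilon+M\sqrt\epsilon+\eta)^{1/2}+o(1),$$
where $C$ depends only on $d$ and $\kappa$. Choose $\eta$ small, then $M$, and then $\epsilon$ small. ∎

*Proof of Proposition 3.* Let $h\ge1$. Let $U$ consist of the words $u$ of length $K-n-4$ that end in $2$, have $V(u)\le V_1$, and have no run longer than $K^{1/10}$. For a suitable $V_1=V_1(d)$, the law of large numbers and a union bound give $|U|\ge cpd^{-n}$. Put $w_j=u1^{n+j}$. Then $V(w_j)$ is bounded for each fixed $j$. We argue along an arbitrary sequence of words $u\in U$, which gives uniformity.

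*Step 1: the last increment.* Let $t=1-K^{-1/3}$, $J=[t,1]$ and $H=X^1(J)$. For the last run of $w_j$, we have $\sqrt{|w_j|}\,|T_r\cap J|\to h$ in $L^2$. By Lemma 1, the other runs contribute $o(1)$ to (5). Treating $D^*$ as in the proof of (10), we get for each fixed $j\in\mathbb Z$
$$He_{w_j}=h(e_{w_{j-1}}+e_{w_{j+1}})+o(1),\qquad X^i(J)e_{w_j}=o(1)\quad(i\ge2). \tag{11}$$

Let $\mathsf T\delta_j=h(\delta_{j-1}+\delta_{j+1})$ on $\ell^2(\mathbb Z)$. Let $\mathcal J$ be the contraction that sends $\delta_j$ to $e_{w_j}$ for $j>-n$, and to zero otherwise. For finitely supported $g$, (11) gives $(H\pm\mathrm i)\mathcal Jg-\mathcal J(\mathsf T\pm\mathrm i)g\to0$. The vectors $(\mathsf T\pm\mathrm i)g$ are dense. Hence
$$\phi(H)\mathcal Jg-\mathcal J\phi(\mathsf T)g\to0\qquad\text{for all }g\in\ell^2(\mathbb Z) \tag{12}$$
when $\phi(y)=(y\pm\mathrm i)^{-1}$. By Stone–Weierstrass, (12) holds for every continuous $\phi$ vanishing at infinity.

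*Step 2: the path before time $t$.* Let $\Phi$ be a bounded function of the path on $[0,t]$. For fixed $j,l$, we claim that
$$\mathbb E[\Phi e_{w_j}e_{w_l}]=\mathbf 1\{j=l\}\,\mathbb E[\Phi e_{w_0}^2]+o(\|\Phi\|_\infty). \tag{13}$$
If $j\ne l$, the window of $w_j$ ends in $21^{n+j}$ with probability $1-o(1)$, and that of $w_l$ never does. Lemma 2 applies.

If $j=l$, then by (7) the left side is the average of $\mathbb E[\Phi(e_v^{[0,t]})^2]$ over prefixes $v$ of $w_j$ of $\mathrm{Bin}(|w_j|,t)$ length. With probability $1-o(1)$, this length lies between $K/2$ and $|u|$. The binomial laws for different fixed $j$ are $o(1)$ apart in total variation, because their variances diverge. This proves (13).

*Step 3: the limiting correlations.* Let
$$\Psi=\bar Z\exp\Big(-\frac\kappa2\sum_{i\ge2}(X_t^i)^2-\frac{\kappa^2}2\int_0^t|X_s|^2ds\Big).$$
Then
$$\big|Z-\Psi e^{-\kappa(X^1_t+H)^2/2}\big|\le C\sum_{i\ge2}|X^i(J)|+C\int_J|X_s|^2ds .$$
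By (11) and Lemma 1, the right side integrates to $o(1)$ against each $e_{w_j}^2$.

Define the measure $\nu_K(B)=\mathbb E[\Psi\mathbf 1\{X_t^1\in B\}e_{w_0}^2]$. The prefixes with $K/2\le|v|\le|u|$ have $V(v)\le2V_1$. By Lemma 1 and scaling, $(X_t^1)^4$ and $\ln(\bar Z/\Psi)$ have bounded means under $(e_v^{[0,t]})^2d\mathbb P_0$. So the measures $\nu_K$ are tight, and every subsequential limit $\nu$ satisfies
$$\nu(\mathbb R)\le\bar Z,\qquad\int z^4d\nu(z)\le C,\qquad\nu([-C,C])\ge c,$$
with constants that do not depend on $h$. The function $\omega(y)=\int e^{-\kappa(z+y)^2/2}d\nu(z)$ therefore satisfies $\omega\le\bar Z$, $\omega\ge c$ on $[-1,1]$, and $\omega(y)\le Cy^{-4}$.

For $z$ in a compact set, approximate $e^{-\kappa(z+y)^2/2}$ uniformly by finite sums of products of a continuous function of $z$ and a function $\phi(y)$ as in (12). Then (12) and (13) give, along the subsequence,
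$$\mathbb E_\kappa[e_{w_j}e_{w_l}]\to g_{j-l},\qquad g_j=\frac1\pi\int_0^\pi\cos(j\theta)\,\omega(2h\cos\theta)\,d\theta .$$
We have $g_0\le\bar Z$ and $g_0\pm g_2\ge ch^{-3}$. Also,
$$g_0+2g_2+g_4=\frac4\pi\int_0^\pi\cos^2\theta\,\cos2\theta\;\omega(2h\cos\theta)\,d\theta\le-ch^{-3}+Ch^{-4}.$$
The first term on the right comes from $|\cos\theta|\le1/(2h)$. The second comes from $|\cos\theta|>1/\sqrt2$, the only region where the integrand is positive.

Fix $h$ so that the right side is negative. The sum of the two coefficients in the regression of $\psi_{w_0}$ on $\psi_{w_2},\psi_{w_4}$ tends to
$$\frac{g_2+g_4}{g_0+g_2}=-1+\frac{g_0+2g_2+g_4}{g_0+g_2}.$$
This lies below $-1$, and $|g_2|/g_0$ lies below $1$, by margins that do not depend on the subsequence. ∎

*Proof of Proposition 4.* Since $S_{1^n}=(X_1^1)^n/n!$, Lemma 4(a) gives $\mathcal N(1^n,1^n)=2^{-n}\binom{2n}n$. By (8) and the law of large numbers for runs, all but a fraction $o(1)$ of the words $u$ of length $k=K-5$ satisfy $\mathcal N(u,u)\ge e^{\gamma K}$.

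Let $U$ consist of those that also end in $1$ and satisfy $\sup_t\mathbb E[S_u^2|X_t|^2]\le C\,\mathbb E[S_u^2]$. If $C$ is large, Lemma 4(b) and Markov's inequality give $|U|\ge cp$.

Fix $u\in U$, and put $\sigma^2=\mathbb E_\kappa[S_u^2]$ and $w_j=u21^j$. By (1) and Jensen's inequality, $c\,\mathbb E[S_u^2]\le\sigma^2\le\bar Z\,\mathbb E[S_u^2]$. By scaling, Cauchy–Schwarz and (4), for each integer $b\ge1$,
$$\mathbb E_\kappa[S_u(t)^2|X_t|^b]\le\bar Zt^k\big(\mathbb E[S_u^2|X_1|^2]\;\mathbb E[S_u^2|X_1|^{2b-2}]\big)^{1/2}\le C_b\,t^kk^{(b-1)/2}\sigma^2 . \tag{14}$$
Scaling also gives $\mathbb E_\kappa[S_u(t)^2]=t^k\,\mathbb E_{\kappa t}[S_u^2]$. As $t\to1$, the density (1) for the speed $\kappa t$ converges in supremum norm to the density for $\kappa$. Hence, uniformly in $K$ and $u$,
$$\mathbb E_\kappa[S_u(t)^2]/(t^k\sigma^2)\ \text{ is bounded and tends to }1\text{ as }t\to1. \tag{15}$$

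Let $H_t=X^1_1-X_t^1$. The Stratonovich chain rule gives
$$S_{w_j}=\frac1{j!}\int_0^1H_t^j\,S_u(t)\,(dW_t^2-\kappa X_t^2\,dt),$$
where the superscripts on $W$ and $X$ denote coordinates. There is no Itô correction, because neither $X^1$ nor $S_u$ has covariation with $X^2$. The stochastic integral is taken in the filtration enlarged by the whole path of $X^1$, in which $W^2$ is still a Brownian motion.

Write $H_t=\xi_t-(1-e^{-\kappa(1-t)})X_t^1$. Here $\xi_t$ is a centered Gaussian variable, independent of the path up to time $t$, with variance $(1-t)(1+O(1-t))$. By Minkowski's inequality and (14), the $dt$ integral has norm $O(k^{-j/2-3/4}\sigma)$.

Let $j+l=2n$. By the Itô isometry, the inner product of the two $dW^2$ integrals is
$$\frac1{j!\,l!}\int_0^1\mathbb E_\kappa[H_t^{2n}S_u(t)^2]\,dt .$$
Expand $H_t^{2n}$. By (14), the terms that contain $X_t^1$ contribute $O(k^{-n-3/2}\sigma^2)$. By (15), the remaining term is asymptotic to $\sigma^2\frac{(2n-1)!!}{j!\,l!}\int_0^1(1-t)^nt^k\,dt$. The $dt$ integrals are negligible in comparison, so
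$$\mathbb E_\kappa[S_{w_j}S_{w_l}]=(1+o(1))\,\sigma^2k^{-n-1}2^{-n}\binom{2n}j . \tag{16}$$
This gives the limiting correlations.

For the Frobenius bound, let $\Delta^0$ be the Stratonovich correlation matrix at $\kappa=0$. Its entries lie in $[0,1]$. Applying (16) with speeds $\kappa$ and $0$ shows that $\|S_w\|\le C\|S_w\|_\kappa$ for $w\in Q$. Since $Z\le\bar Z$, the matrix $\Delta_{QQ}$ is dominated in the positive semidefinite order by $(\bar Z\,\mathbb E[\psi_w\psi_{w'}])_{w,w'\in Q}$, whose entries lie in $[0,C\Delta^0_{ww'}]$. Therefore, using (8),
$$\|\Delta_{QQ}\|_F^2\le C\sum_{w,w'\in Q}\Delta^0_{ww'}\le Ce^{-\gamma K}\sum_{w,w'\in Q}\mathcal N(w,w')\le Ce^{-\gamma K}(2d)^K .$$
For the last inequality, each step of an alignment has $d$ choices of letter and total weight $1+\frac12+\frac12$. ∎

*Proof of Theorem 1.* (a) Let $\delta=q/p$, and define the weight
$$m(w)=\max\big\{e^{C_0V_0},\ \exp\min\{C_0V(w),\epsilon_KK\}\big\}.$$
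It is uniformly $p^{o(1)}$, and it equals its minimum on all of $\mathcal R$. Proposition 1 gives $\|e_w\|_\kappa^2\ge1/m(w)$, and (1) gives $\|e_w\|_\kappa^2\le\bar Z$. Consequently,
$$\sum_a\frac{\Delta_{xa}^2}{m(a)}\le\bar Z,\qquad\|\Delta\|_2\le p^{o(1)},\qquad1-|\Delta_{xa}|\ge\frac1{\bar Z\max(m(x),m(a))}\quad(x\ne a). \tag{17}$$
The first bound is Bessel's inequality for $Z\psi_x$ in $L^2(\mathbb P_0)$. The second follows from $Z\le\bar Z$, and the third from Proposition 1.

*Step 1: strong correlations.* Call a set of two or three words *critical* if it has a member $w\notin\mathcal R$ of largest weight and is connected by pairs with $|\Delta|\ge1/(4\bar Zm(w))$. By (17), each word has at most $Cm(w)^3$ such partners of weight at most $m(w)$. By Cauchy–Schwarz, Proposition 2 and Lemma 3(b), the number of critical sets is at most
$$C\sum_{w\notin\mathcal R}m(w)^6\le Cpe^{-c_1\sqrt K}$$
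for some $c_1>0$. Take the constant of the theorem to be $c=c_1/3$. Then $\delta^2pe^{-c_1\sqrt K}\to0$, so with probability $1-o(1)$ no critical set contains two elements of $A$. Assume this from now on.

By Proposition 2, every pair with $|\Delta|>1/4$ is critical. Hence $|\Delta_{ab}|\le1/4$ for distinct $a,b\in A$. We claim that
$$\|\Delta_{BB}^{-1}\Delta_{Bx}\|_1\le1-p^{-o(1)}\qquad\text{for all }x\notin A,\ B\subset A,\ |B|\le2. \tag{18}$$
For $|B|=1$ this is (17). For $B=\{a,b\}$, the left side is at most $(|\Delta_{xa}|+|\Delta_{xb}|)/(1-|\Delta_{ab}|)$. This ratio is at most $2/3$ unless, say, $|\Delta_{xa}|>1/4$.

In that case put $\mu=1/(\bar Z\max(m(x),m(a)))$. Both $|\Delta_{xb}|$ and $|\Delta_{ab}|$ are below $\mu/4$, since otherwise $\{x,a,b\}$ would be critical. The ratio is then at most $(1-3\mu/4)/(1-\mu/4)\le1-\mu/2$. This proves (18).

*Step 2: moderate correlations.* Let $\tau=p^{-1/20}$, and join two distinct words if $|\Delta|\ge\tau$. By (17), this graph has degrees at most $p^{1/10+o(1)}$. It therefore has at most $p^{13/10+o(1)}$ connected sets of at most four words. Since $\delta^3\le p^{-3/2+o(1)}$, with probability $1-o(1)$ none of them contains three elements of $A$. In particular, the edges inside $A$ form a matching.

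*Step 3: weak correlations.* Let $F$ be $\Delta$ with all entries of modulus at least $\tau$ set to zero. Then $\|F\|_2\le p^{1/10+o(1)}$, and every row of $F$ has squared norm at most $p^{o(1)}$. In the expansion of $\operatorname{tr}F^4$, the closed walks with a repeated vertex contribute nonnegative terms. Hence
$$\mathbb E\operatorname{tr}F_{AA}^4\le\delta^4\operatorname{tr}F^4+2\delta^3\sum_a\Big(\sum_bF_{ab}^2\Big)^2+\delta^2\sum_{a,b}F_{ab}^4\le p^{-1/10+o(1)} .$$
Together with Steps 1 and 2, this shows that the smallest eigenvalue of $\Delta_{AA}$ is at least $1/2$ with probability $1-o(1)$.

For each $x$, the sum $\sum_{a\in A}F_{xa}^2/\tau^2$ has terms in $[0,1]$ and mean $o(1)$. Chernoff's bound applies to sampling without replacement (Hoeffding, 1963, Theorem 4), so the sum exceeds $K^2$ with probability at most $Ce^{-K^2}$. Thus, with probability $1-o(1)$, $\|F_{Ax}\|_2\le K\tau$ for all $x\in\mathcal W$.

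*Step 4: the signs.* Fix $A$ with all these properties, and let $x\notin A$. Let $B$ be the set of elements of $A$ in the component of $x$ in the graph induced on $A\cup\{x\}$. By Step 2, $|B|\le2$. Let $v$ be $\Delta_{BB}^{-1}\Delta_{Bx}$, extended by zero to $A$.

The residual $r=\Delta_{Ax}-\Delta_{AA}v$ vanishes on $B$ and equals $F_{Ax}-F_{AA}v$ elsewhere. So $\|r\|_2\le2K\tau$, and
$$\Delta_{AA}^{-1}\Delta_{Ax}=v+\Delta_{AA}^{-1}r,\qquad\|\Delta_{AA}^{-1}r\|_2\le4K\tau .$$
By Hoeffding's inequality, $|s^\top\Delta_{AA}^{-1}r|\le K^2\tau$ for all $x\notin A$, except with probability at most $2pe^{-K^2/32}$. By (18),
$$\Gamma(A,s)\le1-p^{-o(1)}+K^2p^{-1/20}<1$$
with probability $1-o(1)$.

(b) Use the obstructions of Proposition 3. Since $V$ is bounded on them, Proposition 1 and $Z\le\bar Z$ give $\|\Delta_{QQ}\|_2=O(1)$ for each of the three sets $Q$ in Lemma 5. By (9), $\Lambda=O(q/|U|)$. If the constant $C$ of the theorem exceeds $h\ln d$, then $q/|U|\to0$ and $|U|q^2/p^2\to\infty$. Lemma 5 applies. ∎

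*Proof of Theorem 2.* The inequality $\alpha_d>1/2$ is equivalent to $\gamma_d>\ln(2/\sqrt d)$. This is clear for $d\ge4$. For $d=3$, the terms $2\le n\le6$ give
$$\gamma_3>\frac49\Big(\frac{\ln1.5}3+\frac{\ln2.5}9+\frac{\ln4.375}{27}+\frac{\ln7.875}{81}+\frac{\ln14.4375}{243}\Big)>0.145>\ln\frac2{\sqrt3}.$$

(a) Choose $\gamma<\gamma_d$ with $d^\alpha<de^\gamma/2$. By Proposition 4 and (2), there are at least $cp$ pairwise disjoint $0.05$-obstructions, so $|U|q^2/p^2\to\infty$. By (9), $\Lambda^2\le Cq(2e^{-\gamma}/d)^K\to0$. Also $q=o(p)$, because $\binom{2n}{n}<4^n$ gives $\gamma_d<\ln2$. Lemma 5 applies.

(b) Map each word to the group generated by the letters subject to the relations $ii=\emptyset$. Its Cayley graph is the $d$-regular tree. By Lemma 4(a), $\Delta_{ww'}=0$ unless $w$ and $w'$ have the same image.

The transition operator of simple random walk on this tree has norm $\varrho=2\sqrt{d-1}/d$ (Kesten, 1959). So independent uniform words of lengths $k$ and $k'$ have the same image with probability at most $\varrho^{k+k'}$. Since $d\varrho>1$, averaging over the lengths gives $O(\varrho^{2K})$ for two uniform elements of $\mathcal W$.

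If $q\varrho^K\to0$, the elements of $A$ therefore have distinct images with probability $1-o(1)$. Then $\Delta_{AA}$ is the identity, and each $x\notin A$ is correlated with at most one element of $A$. Since $\Delta$ is positive definite, $\Gamma<1$. ∎
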